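\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Peak Age-of-Information with Delivery Errors:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Huang determined the peak age-of-information (PAoI) of an $M/M/1$ queue whose transmissions succeed independently with probability $p>0$. They treated five policies: First-Come-First-Served (FCFS), and the preemptive and non-preemptive versions of Last-Come-First-Served (LCFS) and of Retransmission. We give a short proof of all five formulas. As in the original, FCFS and non-preemptive LCFS require a stable queue. The other three formulas hold at every load. The main step is a one-line identity between path densities: a busy period, conditioned to end with all its new arrivals lost, is an ordinary busy period with different rates. This settles both LCFS cases without recursions or transforms, and gives shorter expressions for them.
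\end{abstract}

\section{Introduction}
A monitor that follows a remote process can act only on the updates it has received, and both congestion and transmission errors make these updates stale. \emph{Age-of-information} \cite{kaul} measures staleness by the time since the newest received update was generated. The \emph{peak age-of-information} (PAoI) \cite{costa} is the average value of the age just before it drops.

The main result of Chen and Huang \cite{chen} is an exact PAoI formula for each of five policies in an $M/M/1$ queue with delivery errors. The two LCFS policies are the difficult ones, because an overtaken packet is still useful if all the packets that overtook it are lost. For each of them, \cite{chen} solves three coupled equations for a probability and two conditional means. Further equations then give the time to the next useful delivery. Without preemption, these form an infinite recursion in the queue length, whose solution is averaged over the queue length seen by useful packets.

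Later works provide more general tools. \cite{inoue} relates the distributions of age, peak age and delay, and applies the relation to error-free FCFS and LCFS queues. \cite{talak} computes PAoI for error-free preemptive LCFS with general distributions, and \cite{xu} gives a concise expression for the error-free $M/G/1$ LCFS queue. \cite{dadlani} treats parallel servers with breakdowns by tagging one packet and solving first-step equations. For the two LCFS formulas with errors, we know of no derivation other than the one in \cite{chen}.

Our proof has two steps. The first reduces PAoI to the probability that a packet is useful and its mean delay when it is (Lemma~\ref{lem:peak}). This reduction is known. It is equivalent to \cite[Remark~12]{inoue}, appears in the same form in \cite[Eq.~(14)]{dadlani}, and has a special case in \cite[Lemma~2]{talak}. We include its short proof.

The second step obtains both quantities at once, for both LCFS policies, by comparing two path densities (Lemma~\ref{lem:busy}). The tools here are classical. LCFS delays have long been described by busy periods; see, e.g., \cite[Sec.~6.9]{zukerman}. The comparison is an exponential change of measure \cite{asmussen}, of the kind which shows that an overloaded $M/M/1$ busy period, conditioned to be finite, has its two rates exchanged; see \cite{hlibiciuc} for a recent account of that duality. Our contribution is to observe that delivery errors also amount to a change of rates. This removes all the equations and recursions described above. It also avoids deriving and differentiating the joint transform of the length and size of a busy period \cite{takacs}, which is the standard route to such quantities.

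Section~\ref{sec:model} sets up the model. Sections~\ref{sec:fcfs}--\ref{sec:rtnon} prove the five formulas, \eqref{eq:fcfs} and \eqref{eq:pre}--\eqref{eq:rtnon}, for every success probability $p\in(0,1]$. Stability is assumed only for FCFS and non-preemptive LCFS, where \cite{chen} also uses it. Section~\ref{sec:compare} checks that our LCFS expressions equal the longer ones in \cite{chen}, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
Packets arrive at a single server as a Poisson process of rate $\lambda>0$. Transmission times are independent and exponential with rate $\mu>0$. Each completed transmission reaches the destination independently with probability $p\in(0,1]$. (If $p=0$, the age has no peaks.) Write $q=1-p$ and $\rho=\lambda/\mu$. Packet $n$ arrives at time $a(n)$, and $X_n=a(n+1)-a(n)$.

Under FCFS and LCFS the buffer is unlimited, and a packet leaves after one completed transmission, successful or not. FCFS selects the oldest packet present, and LCFS the newest. Under Retransmission the server is never idle and sends the newest packet repeatedly, without feedback. With \emph{preemptive} priority an arrival interrupts the current transmission; under LCFS the interrupted packet returns to the buffer. With \emph{non-preemptive} priority the current transmission is finished first.

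The age at time $t$ is $t$ minus the arrival time of the newest packet delivered by then. A packet is \emph{informative} if it is delivered before any newer packet is. Let $\Psi$ be the set of informative packets. For $n\in\Psi$, let $T_n$ be the time from $a(n)$ to the first delivery of $n$, and put $T_n=0$ for $n\notin\Psi$. The age drops exactly at these first deliveries. So if $n_0<n_1<\cdots$ are successive informative packets, the $i$-th peak is
\begin{equation}\label{eq:peak}
\Delta_i=a(n_i)-a(n_{i-1})+T_{n_i}.
\end{equation}
The PAoI is $A_P\triangleq\lim_{I\to\infty}\frac1I\sum_{i=1}^I\Delta_i$.

We construct the system in the usual way from a Poisson \emph{clock} of rate $\mu$, independent of the arrivals. Each ring of the clock ends the transmission in progress, if there is one. Every packet and every ring is independently marked \emph{good} with probability $p$, and \emph{bad} otherwise. Under FCFS and LCFS a packet completes at most one transmission, so its own mark can decide the outcome. The marks of the rings are used only for Retransmission.

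We use the ergodic theorem and three textbook facts about an $M/M/1$ queue with $\lambda<\mu$ \cite{kleinrock}:
\begin{enumerate}
\item A busy period is almost surely finite and has mean $1/(\mu-\lambda)$.
\item In steady state, an arrival finds the server busy with probability $\rho$.
\item In steady state, the mean time in the system under FCFS is $1/(\mu-\lambda)$.
\end{enumerate}
For FCFS and non-preemptive LCFS we assume $\lambda<\mu$ and take the queue in steady state. Under the other three policies the fate of a packet does not depend on events before its arrival, and no such assumption is needed.

\begin{lemma}\label{lem:peak}
Under each of the five policies, if $\theta\triangleq\Prob(n\in\Psi)$ is positive, then almost surely
\[
A_P=\frac{1}{\lambda\theta}+\E\{T_n\mid n\in\Psi\}.
\]
\end{lemma}
\begin{proof}
Let block $n\in\mathbb{Z}$ consist of $X_n$, the mark of packet $n$, and the marked rings between $a(n)$ and $a(n+1)$, timed from $a(n)$. The blocks are i.i.d., and $(\ind_{\{n\in\Psi\}},T_n)$ is a fixed function of the block sequence shifted by $n$. These pairs therefore form a stationary ergodic sequence. Summing \eqref{eq:peak} gives
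\[
\frac1I\sum_{i=1}^I\Delta_i
=\frac{n_I}{I}\bigg[\frac{a(n_I)-a(n_0)}{n_I}
+\frac1{n_I}\sum_{n=n_0+1}^{n_I}T_n\bigg].
\]
By the ergodic theorem, $I/n_I\to\theta$, and the bracket tends to $1/\lambda+\theta\,\E\{T_n\mid n\in\Psi\}$.
\end{proof}

\section{PAoI under FCFS}\label{sec:fcfs}
No packet is overtaken, so $n$ is informative exactly when it is good. Its mark is independent of its time in the system. Hence $\theta=p$, and Lemma~\ref{lem:peak} gives, for $\lambda<\mu$,
\begin{equation}\label{eq:fcfs}
\boxed{A_P^{FCFS}=\frac1{\lambda p}+\frac1{\mu-\lambda}.}
\end{equation}

\section{PAoI under Preemptive LCFS}\label{sec:pre}
\subsection{Analyzing a Busy Period}
Fix a packet $n$. Start a counter at $1$ at time $a(n)$. Raise it by one at each later arrival, and lower it by one at each ring. Let $B\le\infty$ be the time it takes to reach $0$, so that $B$ is an $M/M/1$ busy period. Let $C$ be the event that $B<\infty$ and every packet arriving in $(a(n),a(n)+B)$ is bad.

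Define two rates $0\le\alpha<\beta$ by
\begin{equation}\label{eq:rates}
\alpha+\beta=\lambda+\mu,\qquad \alpha\beta=\lambda\mu q.
\end{equation}
Explicitly, they are $\frac12\big(\lambda+\mu\mp\sqrt{(\mu-\lambda)^2+4\lambda\mu p}\,\big)$.

\begin{lemma}\label{lem:busy}
For all $\lambda,\mu>0$, the law of $B$ given $C$ is that of an $M/M/1$ busy period with arrival rate $\alpha$ and service rate $\beta$. Moreover,
\[
\Prob(C)=\frac{\mu}{\beta},\qquad \E\{B\mid C\}=\frac1{\beta-\alpha}.
\]
\end{lemma}
\begin{proof}
Bad arrivals, good arrivals and rings are independent Poisson processes of rates $\lambda q$, $\lambda p$ and $\mu$. Take a path of the counter that first reaches $0$ after time $t$, having made $k$ steps up and $k+1$ steps down. The density, in the $2k+1$ jump times, of following this path with only bad arrivals is
\[
(\lambda q)^k\mu^{k+1}e^{-(\lambda+\mu)t}
=\frac{\mu}{\beta}\cdot\alpha^k\beta^{k+1}e^{-(\alpha+\beta)t},
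\]
by \eqref{eq:rates} (with $0^0=1$). The right side is $\mu/\beta$ times the density of the same path for a busy period with rates $\alpha$ and $\beta$. Since $\alpha<\beta$, that busy period is almost surely finite, so its density has total mass $1$ over all such paths. This gives both $\Prob(C)$ and the conditional law, whose mean is $1/(\beta-\alpha)$.
\end{proof}

\subsection{Computing PAoI}
While $n$ is present, the server works only on $n$ and newer packets, and the counter records how many of these remain. Thus $n$ leaves at time $a(n)+B$, and the newer packets that leave before it are those arriving in $(a(n),a(n)+B)$. So $n\in\Psi$ exactly when $n$ is good and $C$ occurs, and then $T_n=B$.

The mark of $n$ is independent of $(B,C)$, so $\theta=p\mu/\beta$. Lemmas~\ref{lem:peak} and~\ref{lem:busy} give, for all $\lambda,\mu>0$,
\begin{equation}\label{eq:pre}
\boxed{A_P^{LCFS,pre}=\frac{\beta}{\lambda\mu p}+\frac1{\beta-\alpha}.}
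\end{equation}

\section{PAoI under Non-Preemptive LCFS}\label{sec:non}
\subsection{Analyzing the Waiting Time}
Let $W_n$ be the time that $n$ waits before its transmission starts. If $n$ finds the server idle, then $W_n=0$, and $n\in\Psi$ exactly when $n$ is good.

If $n$ finds the server busy, it waits for the packet in service and for every packet that arrives during the wait. The number of packets ahead of $n$ starts at $1$, rises at arrivals and falls at rings. This is the counter of Section~\ref{sec:pre}. Hence $W_n=B$, and $n\in\Psi$ exactly when $n$ is good and $C$ occurs. The mark of the packet found in service does not matter, since that packet is older than $n$.

\subsection{Computing PAoI}
The state found by $n$, the mark of $n$, and the pair $(B,C)$ are independent. Lemma~\ref{lem:busy} gives $\rho\,\Prob(C)=\lambda/\beta$, and so
\[
\theta=p\Big(1-\rho+\frac{\lambda}{\beta}\Big),\qquad
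\E\{W_n\ind_{\{n\in\Psi\}}\}=\frac{p\lambda}{\beta(\beta-\alpha)}.
\]
Whether $n\in\Psi$ is determined by the time its transmission starts. The clock is memoryless, so the transmission has mean $1/\mu$ also given $n\in\Psi$. Lemma~\ref{lem:peak} now gives, for $\lambda<\mu$,
\begin{equation}\label{eq:non}
\boxed{A_P^{LCFS,non}=\frac1\mu+
\frac{\beta/(\lambda p)+\lambda/(\beta-\alpha)}{(1-\rho)\beta+\lambda}.}
\end{equation}

\section{PAoI under Preemptive Retransmission}\label{sec:rtpre}
Every ring ends a transmission of the newest packet. Let the mark of the ring decide its outcome. Good rings form a Poisson process of rate $p\mu$, so the time $G$ from $a(n)$ to the next good ring is exponential with rate $p\mu$ and independent of $X_n$.

Packet $n$ is informative exactly when $G<X_n$, and then $T_n=G$. For these two competing exponentials,
\[
\theta=\frac{p\mu}{\lambda+p\mu},\qquad
\E\{G\mid G<X_n\}=\frac1{\lambda+p\mu}.
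\]
Lemma~\ref{lem:peak} gives, for all $\lambda,\mu>0$,
\begin{equation}\label{eq:rtpre}
\boxed{A_P^{RT,pre}=\frac1\lambda+\frac1{p\mu}+\frac1{\lambda+p\mu}.}
\end{equation}

\section{PAoI under Non-Preemptive Retransmission}\label{sec:rtnon}
Now every ring \emph{starts} a transmission of the newest packet, and we let the mark of the ring decide the outcome of that transmission. Again $n\in\Psi$ exactly when $G<X_n$. The only change is that the delivery comes one ring later. This extra time has mean $1/\mu$ and is independent of $(G,X_n)$. Hence, for all $\lambda,\mu>0$,
\begin{equation}\label{eq:rtnon}
\boxed{A_P^{RT,non}=\frac1\lambda+\frac1{p\mu}+\frac1{\lambda+p\mu}+\frac1\mu.}
\end{equation}

\section{Comparison with the Original Expressions}\label{sec:compare}
The derivation is now complete. Formulas \eqref{eq:fcfs}, \eqref{eq:rtpre} and \eqref{eq:rtnon} are Eqs.~(1), (33) and (40) of \cite{chen}. The two LCFS formulas are written differently there, and this section verifies that the forms agree.

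\subsection{Preemptive LCFS}
Eq.~(10) of \cite{chen} is
\[
\frac{\mu(\mu-\lambda)+3\lambda\mu p+\lambda(\lambda+\mu)\tilde p}
{\lambda\mu p(\mu-\lambda+2\lambda\tilde p)},
\]
where $\tilde p=(\lambda-\mu+\beta-\alpha)/(2\lambda)=(\beta-\mu)/\lambda$. By \eqref{eq:rates}, the denominator is $\lambda\mu p(\beta-\alpha)$ and the numerator is
\[
(\alpha+\beta)\beta-2\alpha\beta+\lambda\mu p=\beta(\beta-\alpha)+\lambda\mu p.
\]
The ratio is \eqref{eq:pre}.

\subsection{Non-Preemptive LCFS}
Here \cite{chen} sets $\tilde p=(\beta-\alpha-\mu+\lambda-2\lambda p)/(2\lambda q)$ for $p<1$, and $\tilde p=\lambda/(\lambda+\mu)$ for $p=1$. In both cases $1-\tilde p=\mu/\beta$. Eq.~(26) of \cite{chen} is $(F_1+F_2+F_3)/(\mu-\lambda\tilde p)$, where
\begin{gather*}
F_1=\frac{\lambda(1-\tilde p)}{R},\qquad
F_2=\frac{\mu(\mu-\lambda)(\mu+\lambda+\lambda p+\lambda^2\tau)}{\lambda LM},\\
F_3=\frac{\lambda^2(1-\tilde p)^2(1+\lambda\tau)}{\mu L},\\
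\tau=\frac{(1+p)\,[(\lambda+\mu)p+(\lambda-\mu)q\tilde p]}{\mu pR},
\end{gather*}
and $R$, $L$, $M$ are defined in the next display.

Put $c=\beta-\lambda=\mu-\alpha$. From \eqref{eq:rates} we have $c(\beta-\mu)=\lambda\mu p$ and $\lambda q(1-\tilde p)=\alpha$. Therefore
\begin{align*}
R&\triangleq\lambda+\mu-2\lambda q(1-\tilde p)=\beta-\alpha,\\
L&\triangleq\mu-\lambda(1-\tilde p)=\mu c/\beta,\\
M&\triangleq\lambda+\mu p-\lambda q(1-\tilde p)=\beta-\mu+\mu p=\mu p\beta/c.
\end{align*}
Also $q\tilde p=p\alpha/c$ and $(\lambda+\mu)c+(\lambda-\mu)\alpha=\mu R$, so $\tau=(1+p)/c$. Using $(\mu-\lambda)\beta=\mu c-\lambda^2\mu p/c$ and $\beta+\lambda p=(1+p)\beta-pc$, we get
\begin{align*}
F_2&=\frac{\mu-\lambda}{\lambda p}+\frac{(\mu-\lambda)\beta(1+p)}{\mu pc}
=\frac{\mu}{\lambda p}+1-\frac{(1+p)\lambda^2}{c^2},\\
F_3&=\frac{\lambda^2(\beta+\lambda p)}{\beta c^2}
=\frac{(1+p)\lambda^2}{c^2}-\rho\tilde p.
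\end{align*}
It follows that
\[
F_1+F_2+F_3=\frac{\mu-\lambda\tilde p}{\mu}
+\frac{\mu}{\beta}\Big(\frac{\beta}{\lambda p}+\frac{\lambda}{\beta-\alpha}\Big).
\]
Dividing by $\mu-\lambda\tilde p=\frac{\mu}{\beta}[(1-\rho)\beta+\lambda]$ gives \eqref{eq:non}.

\subsection{A Numerical Example}
Take $\lambda=3$, $\mu=4$ and $p=1/2$, so that $\alpha=1$ and $\beta=6$. Then \eqref{eq:pre} gives $6/5$ and \eqref{eq:non} gives $229/180$. The expressions of \cite{chen} give the same values, in the forms $36/30$ and $2/15+13/18+5/12$.

\section{Conclusion}\label{sec:conclusion}
All five PAoI formulas of Chen and Huang follow from the fate of a single packet, with stability needed only for FCFS and non-preemptive LCFS. Under LCFS, conditioning a packet to be informative changes the rates of its busy period from $(\lambda,\mu)$ to the pair with the same sum and with product $(1-p)\lambda\mu$. Under Retransmission, the two priority rules can be coupled to have the same informative packets, with deliveries one transmission apart.

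\begin{thebibliography}{99}

\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser. Real-time status: How often should one update? \emph{Proceedings of IEEE INFOCOM}, 2012.

\bibitem{costa} M. Costa, M. Codreanu, and A. Ephremides. Age of information with packet management. \emph{Proceedings of IEEE ISIT}, 2014.

\bibitem{chen} K. Chen and L. Huang. Age-of-information in the presence of error. arXiv:1605.00559, 2016.

\bibitem{inoue} Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka. A general formula for the stationary distribution of the age of information and its application to single-server queues. \emph{IEEE Transactions on Information Theory}, 65(12), 2019. Numbering as in arXiv:1804.06139.

\bibitem{talak} R. Talak, S. Karaman, and E. Modiano. Can determinacy minimize age of information? arXiv:1810.04371, 2018.

\bibitem{xu} J. Xu and N. Gautam. Peak age of information in priority queueing systems. arXiv:1906.12278, 2019.

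\bibitem{dadlani} A. Dadlani, M. Senthil Kumar, O. Ardakanian, and I. Nikolaidis. Age of information in updating systems with unreliable parallel servers. arXiv:2612.19341, 2026.

\bibitem{zukerman} M. Zukerman. Introduction to queueing theory and stochastic teletraffic models. arXiv:1307.2968, 2013.

\bibitem{asmussen} S. Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.

\bibitem{hlibiciuc} A. Hlibiciuc. The characteristics of finite projections of certain stochastic processes and queues. arXiv:2610.38339, 2026.

\bibitem{takacs} L. Tak\'acs. \emph{Introduction to the Theory of Queues}. Oxford University Press, 1962.

\bibitem{kleinrock} L. Kleinrock. \emph{Queueing Systems, Volume I: Theory}. Wiley, 1975.

\end{thebibliography}

\end{document}
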